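# The limit of augmentation in outcome-weighted learning: exact minimax regret for Gaussian trials with weak effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented outcome-weighted learning (AOL) subtracts a fitted prognostic effect from each outcome before estimating a treatment rule. We determine how much this step, or any alternative to it, can achieve when the prognostic effect cannot be estimated consistently. We study trials with equal randomization, Gaussian errors of known variance, and weak treatment effects that are additive over stages and constant within observed strata. The prognostic effect may range over any star-shaped class, including any convex class or cone, for which a certain effective variance is bounded. We obtain the asymptotic minimax regret with its exact constant. For one stage and one stratum, it equals the regret of a trial with known prognosis in which the error variance $\sigma^2$ is replaced by $\sigma^4/(\sigma^2-\rho)$, where $\rho$ is the minimax in-sample error for estimating the prognostic effect. For classes that are not star-shaped, the bounds match up to an arbitrarily small change in $\sigma$. A version of AOL attains the bound using in-sample fits that never see the treatments. Cross-fitted residuals can be worse by an arbitrarily large factor.

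**Keywords:** covariate adjustment; cross-fitting; individualized treatment rule; minimax regret; outcome-weighted learning

## 1 | INTRODUCTION

Differences in prognosis between patients are often much larger than differences between treatments. They do not change which treatment is best, but they make it harder to find. Outcome-weighted learning (OWL)[1] is exposed to this variation because it uses outcomes as classification weights. Residual weighted learning[2] and the AOL method of Liu et al[3] use residuals instead. In its single-stage form, AOL regresses the outcome on the covariates, leaves treatment out of the regression, and takes residuals on the same subjects. Liu et al prove a smaller stochastic error bound than that of OWL and suggest that more flexible regressions may help further. They do not give a lower bound.

The attainable performance is best understood when prognosis can be estimated consistently. Exact minimax regret constants are known for Gaussian experiments and regular local limits,[4–6] and cross-fitted augmentation gives regret bounds governed by the semiparametric efficient variance.[7] For very rich outcome models, that variance cannot be attained uniformly.[8] Mou et al[9] quantify the loss for linear functionals and general function classes, with bounds that hold up to constant factors. Exact asymptotic formulas are available for particular procedures in high-dimensional linear settings, including regression adjustments[10,11] and randomization tests based on Lasso residuals.[12] To our knowledge, no earlier result gives the exact minimax constant for a general prognostic class that cannot be estimated consistently.

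In this paper, we obtain that constant. Our error and treatment-effect models are narrower than those of Mou et al, but the prognostic class needs no smoothness, entropy, or covariate-distribution assumption. Two older ideas guide the answer. One is the use of treatment-blind residuals in randomization tests.[13,14] The other is Brown's identity between Bayes risk and Fisher information,[15] which in one dimension connects Gaussian denoising to Huber's minimax theory of location.[16,17] The difficulty here is that the prognostic effects of different subjects may be constrained jointly in an arbitrary way. The least favorable likelihood need not factor, and the loss of an optimal fit need not concentrate.

We make four contributions within this model. First, we prove a lower bound for all learning methods in terms of in-sample estimation error. Second, we give a version of AOL with a regret bound determined by the best member of an arbitrary library of regression methods, without any stability assumption on them. Third, we show that a suitable library attains the lower bound, so that ignoring the treatments when fitting prognosis costs nothing asymptotically. Fourth, we identify cases in which least squares AOL is optimal, in which it can be improved by a precise amount, and in which cross-fitting is far from optimal.

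Section 2 describes the model, the method, and the theorems. Section 3 gives examples, and Section 4 discusses limitations. The proofs follow in the supplementary material.

## 2 | METHODOLOGIES

### 2.1 | Treatment regimens and AOL

Consider $n$ subjects and $K$ stages. The treatments $A_{ik}$ are independent and uniform on $\{-1,1\}$. We condition on the covariates, which are not affected by treatment. At each stage, a tailoring variable partitions the subjects into strata. Index the strata of all stages by $g=1,\dots,d$. Stratum $g$ belongs to stage $k(g)$ and consists of a set $I_g$ of $n_g$ subjects. Write $\langle x,y\rangle_g=\sum_{i\in I_g}x_iy_i$ and $|x|_g^2=\langle x,x\rangle_g$.

The total outcome is

$$
R_i=s_i+\sum_{g:\,i\in I_g}\theta_gA_{i,k(g)}+\sigma Z_i, \tag{1}
$$

where the $Z_i$ are independent standard normal variables, independent of the treatments. The effects satisfy $|\theta_g|\le b$. The prognostic vector $s$ lies in a known nonempty set $S\subset\mathbb R^n$, for example a function class evaluated at the observed covariates. The second simulation setting of Liu et al[3] has this additive form, although its subgroups are latent and ours are observed.

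A regimen $\mathscr D\in\{-1,1\}^d$ assigns a treatment to each stratum. Its value falls short of the optimal value by

$$
\mathrm{Reg}(\mathscr D)=\frac2n\sum_g n_g|\theta_g|\,I(\mathscr D_g\theta_g<0).
$$

The minimax regret, over all possibly randomized methods, is

$$
\mathscr R_n=\inf_{\widehat{\mathscr D}}\ \sup_{s\in S,\ \|\theta\|_\infty\le b}E\,\mathrm{Reg}(\widehat{\mathscr D}).
$$

Given residuals $e_i$, the classification step of AOL in stratum $g$ minimizes

$$
\sum_{i\in I_g}|e_i|\,\{1-A_{i,k(g)}\mathrm{sign}(e_i)x\}_++\lambda x^2
$$

over $x\in\mathbb R$, where $\lambda>0$. This function is convex, with derivative $-\sum_{i\in I_g}A_{i,k(g)}e_i$ at zero. The resulting rule is therefore

$$
\widehat{\mathscr D}_g=\mathrm{sign}\Big(\sum_{i\in I_g}A_{i,k(g)}e_i\Big), \tag{2}
$$

with ties broken arbitrarily. Because (1) is additive, we apply this single-stage step at every stage and need no pseudo-outcomes.

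### 2.2 | The effective variance

Throughout, a prior $\mu$ is a finitely supported distribution on $S$. Suppose that $s\sim\mu$ and that $Y=s+\omega Z$ is observed. Define

$$
\rho_g(\mu,\omega)=\frac1{n_g}E\,|s-E(s\mid Y)|_g^2,
\qquad
v_g(\mu,\omega)=\frac{\omega^4}{\omega^2-\rho_g(\mu,\omega)}.
$$

We call $v_g$ the effective variance. It is at least $\omega^2$, and it is nondecreasing in $\omega$ by Lemma A.1.

Let $\bar\Phi$ be the standard normal upper tail, and let $c_0=\max_{t>0}t\bar\Phi(t)\approx0.17$, attained at $t_0$. Put

$$
\Psi_n(\omega)=\frac{2c_0}{n}\sup_\mu\sum_g\sqrt{n_g\,v_g(\mu,\omega)}. \tag{3}
$$

We also use the minimax in-sample error

$$
\rho_n^*=\inf_f\sup_{s\in S}n^{-1}E|f(s+\sigma Z)-s|^2.
$$

Both quantities describe a regression problem with no treatments in it.

We fix $K$ and $\sigma$, and allow $S$, $b$, and the strata to depend on $n$. With $m=\min_gn_g$, our conditions are as follows.

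**(C1)** $mb^2\to\infty$, $nb^4=o(m)$, and $d=o(m)$.

**(C2)** There are constants $\bar\sigma>\sigma$ and $\bar v<\infty$ such that $v_g(\mu,\bar\sigma)\le\bar v$ for all $n$, $g$, and $\mu$.

Condition (C1) implies $b\to0$ and $m\to\infty$. For strata of comparable size, it allows $d=o(\sqrt n)$ and $\sqrt{d/n}\ll b\ll d^{-1/4}$.

Condition (C2) asks only that some fixed fraction of the noise can be removed. It holds whenever $|s|_g^2\le B^2n_g$ for all $s\in S$ and all $g$, with $B$ fixed, since the estimator $B^2Y/(B^2+\omega^2)$ gives $v_g\le\omega^2+B^2$. It also holds for some unbounded classes (Section 3.1).

### 2.3 | AOL with perturbed in-sample residuals

Let $\mathscr F$ be a finite library of measurable maps $f:\mathbb R^n\to\mathbb R^n$ from outcomes to fitted values. The maps may use the covariates in any way, but not the treatments. Set $M=b^{-1/2}$, and let $[x]$ denote coordinatewise truncation of $x$ to $[-M,M]$. Choose $\kappa>0$ and an integer $L$ with

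$$
nb^4+\log(nb^2)=o(\log L),\qquad \log L=o(m). \tag{4}
$$

This is possible under (C1), which gives $nb^2=o(m^2)$.

<u>Step 1</u>. Draw independent $W_1,\dots,W_L\sim N(0,\kappa^2I_n)$. For each $f\in\mathscr F$ and $l\le L$, compute

$$
e^{f,l}=[R+W_l-f(R+W_l)].
$$

<u>Step 2</u>. In stratum $g$, call $(f,l)$ eligible if $|e^{f,l}|_g\ge\sqrt{n_g}/M$. Select the eligible pair that maximizes

$$
\langle e^{f,l},W_l\rangle_g\big/|e^{f,l}|_g .
$$

If there is no eligible pair, use zero residuals.

<u>Step 3</u>. Apply the classification step (2) to the selected residuals.

We call this method perturbed AOL. Evaluating a fit through added noise is an established device, used in Monte Carlo risk estimation[18] and data fission.[19]

**Remark 1.** The following heuristic explains (3). Take $K=d=1$ and let $\xi=R-s$. Given the outcomes, the treatments are independent with means $\tanh(\theta\xi_i/\sigma^2)$. For any treatment-blind residual $e=R-\hat s$, the statistic in (2) thus has signal-to-noise ratio about $\theta\langle e,\xi\rangle/(\sigma^2|e|)$. Moreover,

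$$
\langle e,\xi\rangle^2/|e|^2\ \ge\ |\xi|^2-|\hat s-s|^2.
$$

Hence an in-sample error of $\rho$ per subject leaves information at least $(\sigma^2-\rho)/\sigma^4$ per subject, whether or not the fit predicts well on new subjects. Steps 1 and 2 turn a bound on the expected error into a guarantee that holds with high probability.

### 2.4 | Summary of theoretical results

**Theorem 1 (lower bound).** *In model (1), under (C1) and (C2), for every fixed $\omega\in(0,\sigma)$,*

$$
\mathscr R_n\ge(1-o(1))\,\Psi_n(\omega).
$$

For the upper bound, fix $\omega>\sigma$ and take $\kappa^2=\omega^2-\sigma^2$. Define

$$
r_g(s)=\min_{f\in\mathscr F}\frac1{n_g}E|f(s+\omega Z)-s|_g^2,
\qquad
v_g^{\mathscr F}(s)=\frac{\omega^4}{\{\omega^2-r_g(s)\}_+}.
$$

**Theorem 2 (upper bound).** *In model (1), assume (C1) and (4).*

*(a) Suppose that $\log|\mathscr F|=o(m)$, and fix $v'<\infty$. Uniformly over $\|\theta\|_\infty\le b$ and all $s\in\mathbb R^n$ with $\max_gv_g^{\mathscr F}(s)\le v'$, perturbed AOL satisfies*

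$$
E\,\mathrm{Reg}(\widehat{\mathscr D})\le(1+o(1))\,\frac{2c_0}{n}\sum_g\sqrt{n_g\,v_g^{\mathscr F}(s)}.
$$

*(b) If (C2) holds and $\omega\le\bar\sigma$, there is a library for which the maximum regret of perturbed AOL over $s\in S$ and $\|\theta\|_\infty\le b$ is at most $(1+o(1))\Psi_n(\omega)$.*

These theorems impose no geometric condition on $S$. The small gap in noise level disappears when $S$ is star-shaped, meaning that some point of $S$ is joined to every other point by a segment in $S$. Convex classes are star-shaped. So are sparse linear models with any design, and neural network classes closed under shrinking the output layer.

**Theorem 3 (exact minimax regret).** *In model (1), assume (C1) and (C2), and let $S$ be star-shaped. Then*

$$
\mathscr R_n/\Psi_n(\sigma)\to1,
$$

*and perturbed AOL is asymptotically minimax for a suitable library and $\kappa\to0$ sufficiently slowly. In particular:*

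*(a) If $K=d=1$, then*

$$
\mathscr R_n=(1+o(1))\,\frac{2c_0\,\sigma^2}{\sqrt{n(\sigma^2-\rho_n^*)}}.
$$

*(b) If $\max_gn_g=O(m)$, then $\mathscr R_n$ is asymptotically equal to the minimax regret with known $s$ if and only if $\rho_n^*\to0$.*

## 3 | EXAMPLES

### 3.1 | Unrestricted linear prognosis

Let $S$ be the column space of a covariate matrix, and let $h_g$ be the average diagonal entry of its hat matrix over $I_g$.

**Proposition 1.** *Assume (C1) and that $\max_gh_g$ is bounded away from one. Then*

$$
\mathscr R_n=(1+o(1))\,\frac{2c_0\sigma}{n}\sum_g\sqrt{\frac{n_g}{1-h_g}},
$$

*and rule (2) with ordinary least squares residuals attains this value.*

The inflation factor is familiar from analysis of covariance. Here it shows that the single-stage algorithm of Liu et al cannot be improved in the minimax sense, even with a number of covariates proportional to $n$.

### 3.2 | Linear prognosis of bounded size

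Let $K=d=1$ and assume (C1). Let $S$ be the centered ball of radius $B\sqrt n$ in a subspace of dimension $p$, where $p/n\to\gamma\in(0,1]$. By Pinsker's theorem,[20] the minimax risk per coordinate over a ball of radius $c\sqrt p$ in $\mathbb R^p$ tends to $\sigma^2c^2/(\sigma^2+c^2)$. Thus $\rho_n^*\to\gamma\sigma^2B^2/(\gamma\sigma^2+B^2)$, and Theorem 3 gives

$$
\sqrt n\,\mathscr R_n\to2c_0\sqrt v,
\qquad
v=\sigma^2\,\frac{\gamma\sigma^2+B^2}{\gamma\sigma^2+(1-\gamma)B^2}.
$$

For $\gamma=1/2$ and $B=\sigma$, we obtain $v=1.5\sigma^2$, whereas least squares AOL has effective variance $2\sigma^2$. That variance can therefore be reduced by one quarter, and no method reduces it further.

### 3.3 | Prognosis that can be removed but not predicted

Let $K=d=1$. Let $S$ consist of the vectors with entries in $[-B,B]$, at most $\gamma n$ of which are nonzero. This describes rare prognostic markers, each carried by a single subject in the trial.

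By *cross-fitted AOL* we mean rule (2) with $e_i=R_i-\hat s_i$, where the subjects are divided in advance into a fixed number of folds. Each $\hat s_i$ is a uniformly bounded function of the covariates and of the outcomes outside the fold of subject $i$.

**Proposition 2.** *Assume (C1), and fix $B>0$ and $\gamma\in(0,0.1]$. Then*

$$
\limsup_n\sqrt n\,\mathscr R_n\le\frac{2c_0\sigma}{\sqrt{1-2\gamma\log(e/\gamma)}},
$$

*whereas every cross-fitted AOL has maximum regret at least $(1-o(1))\,2c_0\sqrt{(\sigma^2+\gamma B^2)/n}$.*

The ratio of these bounds tends to infinity with $B$. In this example, an in-sample Lasso residual is exactly Huber's score,[16] so the gain has a classical explanation. Theorem 3 identifies the optimal gain also for classes that do not separate across subjects.

## 4 | DISCUSSION

Within model (1), the best possible use of prognostic information is determined by in-sample regression error. Two features of AOL, fitting without the treatments and taking residuals on the same subjects, are compatible with exact minimax optimality. The room for improvement lies in the choice of fit, and (3) measures it.

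The optimal library in Theorem 2(b) consists of minimax estimators, which may be hard to compute. Theorem 2(a) applies to practical fits such as the Lasso or a random forest with a fixed seed. We make no claim about small samples.

Some restriction on effect size is needed for Theorem 2(b). For $K=d=1$ and $S=(10\sigma\mathbb Z)^n$, rounding verifies (C2). Yet the effects $\theta=\pm5\sigma$ become indistinguishable when $s$ is uniform on a growing box in $S$. Extensions to non-Gaussian errors, effects that vary within strata, and covariates that respond to earlier treatments remain open.

## SUPPLEMENTARY MATERIAL

### A.1 | Two facts about Gaussian observations

Let $s\sim\mu$ and $Y=s+\zeta$, where $\zeta$ is independent of $s$ and has independent $N(0,\nu_i^2)$ coordinates. Define

$$
\mathcal I_i=\nu_i^{-4}\,E\big[\{E(\zeta_i\mid Y)\}^2\big].
$$

When every $\nu_i=\omega$, the variance decomposition gives $\sum_{i\in I_g}\mathcal I_i=n_g/v_g(\mu,\omega)$.

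**Lemma A.1.** *Increasing any of the noise variances cannot increase $\mathcal I_i$.*

*Proof.* Add independent Gaussian noise to obtain $Y'=s+\zeta'$, with variances $\nu_i'^2$. Gaussian regression gives $E(\zeta_i\mid s,\zeta')/\nu_i^2=\zeta_i'/\nu_i'^2$. Hence

$$
E(\zeta_i'\mid Y')/\nu_i'^2=E\{E(\zeta_i\mid Y)\mid Y'\}/\nu_i^2.
$$

Jensen's inequality completes the proof. ∎

The next lemma is a standard decorrelation argument from stochastic localization.[21,22]

**Lemma A.2.** *Fix $\omega<\sigma$. Let $\nu_i=\nu$ on $I_g$ and $\nu_i=\omega$ elsewhere, and put $\Gamma=\mathrm{Cov}(s_{I_g}\mid Y)$. For some $\nu\in[\omega,\sigma]$, we have $E\|\Gamma\|_F^2\le Cn_g$, where $C$ depends only on $\omega$ and $\sigma$.*

*Proof.* Write $\lambda=\nu^{-2}$ and $\mathcal M(\lambda)=E\,\mathrm{tr}\,\Gamma$. This function is nonincreasing and lies in $[0,n_g\sigma^2]$ for $\lambda\ge\sigma^{-2}$.

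Raising $\lambda$ by $h$ is equivalent to also observing $\sqrt h\,s_{I_g}+Z'$, with $Z'$ an independent standard normal vector. Given $Y$, the best affine estimator based on this observation has error $\mathrm{tr}\{\Gamma(I+h\Gamma)^{-1}\}$. Therefore

$$
\mathcal M(\lambda)-\mathcal M(\lambda+h)\ge h\,E\,\mathrm{tr}\{\Gamma^2(I+h\Gamma)^{-1}\}.
$$

It follows that $-\mathcal M'(\lambda)\ge E\|\Gamma\|_F^2$ almost everywhere. The integral of $-\mathcal M'$ over $[\sigma^{-2},\omega^{-2}]$ is at most $n_g\sigma^2$, which proves the lemma. ∎

### A.2 | Proof of Theorem 1

Choose $\mu$ attaining $\Psi_n(\omega)$ up to a factor $1-o(1)$, and set

$$
\tau_g=t_0\sqrt{v_g(\mu,\omega)/n_g}.
$$

By (C1) and (C2), all $\tau_g\le b$ for large $n$. Draw $s\sim\mu$, and independently draw $\theta_g=\pm\tau_g$ with independent uniform signs.

We show that every method misclassifies the sign of $\theta_g$ with probability at least $\bar\Phi(t_0)-o(1)$, along any sequence $g=g_n$ and hence uniformly in $g$. Multiplying by $2n_g\tau_g/n$ and summing then proves the theorem.

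*Reduction.* Reveal all other effects and subtract their contributions. Reduce the noise to the levels in Lemma A.2. These changes can only help the learner. The relevant data are now the outcomes $Y$ and the treatments $a=(A_{i,k(g)})_{i\in I_g}$.

All expectations below are taken under $\theta_g=0$. Then $Y=s+\zeta$, and $a$ is independent of $(s,\zeta)$. Put

$$
z=\zeta_{I_g}/\nu,\qquad \bar z=E(z\mid Y),\qquad \tau=\tau_g/\nu,\qquad J=\tau^2|\bar z|^2.
$$

Then $n_g\tau^2=O(1)$, and Lemma A.1 gives

$$
EJ\le t_0^2. \tag{5}
$$

The likelihood ratios of the data for $\theta_g=\pm\tau_g$ against $\theta_g=0$ are

$$
\Lambda_\pm=E\big[\exp\{\pm\tau\langle a,z\rangle-n_g\tau^2/2\}\,\big|\,Y,a\big].
$$

The smallest average error probability is $\frac12E\min(\Lambda_+,\Lambda_-)$.

*Expansion of the likelihood ratio.* Gaussian integration gives

$$
E\Big\{e^{\pm\tau\langle a,z\rangle-n_g\tau^2/2}-\prod_i(1\pm\tau a_iz_i)\Big\}^2
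=e^{n_g\tau^2}-(1+\tau^2)^{n_g}\to0.
$$

Thus $\Lambda_\pm$ differs by $o(1)$ in $L^2$ from $\widetilde\Lambda_\pm=E\{\prod_i(1\pm\tau a_iz_i)\mid Y,a\}$.

Let $z'$ be a conditionally independent copy of $z$ given $Y$, and put $J'=\tau^2\langle z,z'\rangle$. Orthogonality of the monomials in $a$ gives

$$
\begin{aligned}
E\Big[\Big\{\widetilde\Lambda_\pm-\prod_i(1\pm\tau a_i\bar z_i)\Big\}^2\,\Big|\,Y\Big]
&\le\sum_{j\ge0}\frac{\tau^{2j}}{j!}\,\big\|E(z^{\otimes j}\mid Y)-\bar z^{\otimes j}\big\|^2\\
&=E(e^{J'}\mid Y)-2E(e^{\tau^2\langle z,\bar z\rangle}\mid Y)+e^J\\
&\le E(e^{J'}-e^J\mid Y).
\end{aligned} \tag{6}
$$

The first inequality adds the nonnegative terms with repeated indices. The last is Jensen's inequality.

Let $\Gamma_0=\mathrm{Cov}(z\mid Y)=\Gamma/\nu^2$. By Lemma A.2, the Cauchy–Schwarz inequality, and $E|\bar z|^4\le E|z|^4=O(n_g^2)$,

$$
E(J'-J)^2=\tau^4E\{\|\Gamma_0\|_F^2+2\bar z^{\mathsf T}\Gamma_0\bar z\}=O(n_g^{-1/2}).
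$$

Also,

$$
Ee^{2J'}\le Ee^{2\tau^2|z|^2}=(1-4\tau^2)^{-n_g/2}=O(1).
$$

Since $e^{J'}-e^J\le|J'-J|e^{J'}$, the expectation of (6) tends to zero.

Put $T=\tau\langle a,\bar z\rangle$. We have $ET^2\le t_0^2$ and $E\sum_i|\tau\bar z_i|^3=O(n_g^{-1/2})$. Expanding the logarithm of $\prod_i(1\pm\tau a_i\bar z_i)$ now yields

$$
\Lambda_\pm=\exp(\pm T-J/2)+o_P(1).
$$

*The testing error.* Since $\min(\Lambda_+,\Lambda_-,1)$ is bounded, the last display implies

$$
\tfrac12E\min(\Lambda_+,\Lambda_-)\ge\tfrac12Ee^{-|T|-J/2}-o(1).
$$

Given $Y$, we may replace $T$ by a $N(0,J)$ variable at an expected cost of $o(1)$. Indeed, for a test function with bounded third derivative, Lindeberg's replacement costs $O(\sum_i|\tau\bar z_i|^3)$, and $e^{-|x|}$ is a uniform limit of such functions.

After this replacement, the right side equals $E\bar\Phi(\sqrt J)-o(1)$. The function $x\mapsto\bar\Phi(\sqrt x)$ is convex and decreasing, so (5) gives $E\bar\Phi(\sqrt J)\ge\bar\Phi(t_0)$. ∎

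### A.3 | Proof of Theorem 2(a)

Fix $s$ and $g$, and write $r=r_g(s)$, $v=v_g^{\mathscr F}(s)\le v'$, and $\xi=R-s$. All bounds below are uniform in $s$, $g$, and $\theta$.

We use the Gaussian concentration inequality[23] in the following form. For $\xi\sim N(0,\sigma^2I_n)$ and a closed set $\mathcal C$,

$$
P(\xi\in\mathcal C)\,P\{\mathrm{dist}(\xi,\mathcal C)>t\}\le e^{-t^2/(4\sigma^2)}. \tag{7}
$$

**Lemma A.3.** *Fix $\varepsilon\in(0,1)$, and suppose that $\theta=0$. There is $c>0$ such that, for large $n$, the following event $\mathcal E$ has probability at least $1-L^{-c}$. An eligible pair exists, the selected residual $e$ and $u=e/|e|_g$ satisfy*

$$
\langle u,\xi\rangle_g/\sigma^2\ge(1-\varepsilon)\sqrt{n_g/v}, \tag{8}
$$

*and*

$$
|\xi|_g^2\le2\sigma^2n_g,\qquad |\xi-[\xi]|_g\le\varepsilon\sqrt{n_g}. \tag{9}
$$

*Proof.* Since $M\to\infty$, we have $E\exp\{(\xi_i-[\xi_i])^2/(4\sigma^2)\}\to1$. Chernoff's bound then shows that (9) fails with probability exponentially small in $n_g$. We prove (8) in three steps.

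*A good set of noise vectors.* Let $f$ attain $r$, and fix a small $\delta>0$. Let $\mathcal G$ be the set of $\zeta\in\mathbb R^n$ such that

$$
|f(s+\zeta)-s|_g^2\le n_g(r+\delta),\qquad
|\zeta|_g^2\ge n_g(\omega^2-\delta),\qquad
|\zeta-[\zeta]|_g^2\le\delta n_g.
$$

For $\zeta\sim N(0,\omega^2I_n)$, Markov's inequality shows that the first condition has probability at least $3q:=\delta/(\omega^2+\delta)$. The other two have probability tending to one. Hence $P(\zeta\in\mathcal G)\ge2q$ for large $n$.

For $\zeta\in\mathcal G$, put $e^\circ=[s+\zeta-f(s+\zeta)]$. Truncation is a contraction, so

$$
|e^\circ-\zeta|_g\le\sqrt{n_g}\,(\sqrt{r+\delta}+\sqrt\delta).
$$

Recall that $\omega^2-r\ge\omega^4/v'$. If $\delta$ is small enough in terms of $\varepsilon$, $\omega$, and $v'$, then $|e^\circ|_g\ge|\zeta|_g-|e^\circ-\zeta|_g$ is at least a positive constant times $\sqrt{n_g}$. Thus $e^\circ$ meets the eligibility condition for large $n$. For such $\delta$, we also have

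$$
2\langle e^\circ,\zeta\rangle_g-|e^\circ|_g^2
=|\zeta|_g^2-|e^\circ-\zeta|_g^2
\ge(1-\varepsilon/2)^2n_g(\omega^2-r).
$$

Put $u^\circ=e^\circ/|e^\circ|_g$. The left side is at most $\langle u^\circ,\zeta\rangle_g^2$, and its positivity implies $\langle u^\circ,\zeta\rangle_g>0$. Therefore

$$
\langle u^\circ,\zeta\rangle_g/\omega^2\ge(1-\varepsilon/2)\sqrt{n_g/v}. \tag{10}
$$

*Some perturbation reaches the good set.* This step is an elementary form of Gaussian reverse hypercontractivity.[24] Let $p(x)=P(x+W_1\in\mathcal G)$ and $\mathcal C=\{x:p(x)\ge q\}$, which is closed. Since $Ep(\xi)\ge2q$, we have $P(\xi\in\mathcal C)\ge q$.

By (7), except with probability $q^{-1}L^{-\kappa^2/(8\sigma^2)}$, there is $x\in\mathcal C$ with $|x-\xi|^2\le(\kappa^2/2)\log L$. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives

$$
p(x)^2\le p(\xi)\exp(|x-\xi|^2/\kappa^2).
$$

Hence $p(\xi)\ge q^2L^{-1/2}$. Given such a $\xi$, the probability that all $L$ vectors $\xi+W_l$ miss $\mathcal G$ is at most $\exp(-q^2\sqrt L)$.

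*Selection loses little.* The Gaussian vector

$$
N_l=\xi/\sigma^2-W_l/\kappa^2
$$

is independent of $\xi+W_l$, and therefore of every $e^{f,l}$. Its covariance is $(\sigma^{-2}+\kappa^{-2})I_n$. Put $u^{f,l}=e^{f,l}/|e^{f,l}|_g$. Since $\log(L|\mathscr F|)=o(m)$, a union bound shows that, except with probability exponentially small in $n_g$, every eligible pair satisfies

$$
|\langle u^{f,l},N_l\rangle_g|\le\Delta:=(\varepsilon/6)\sqrt{n_g/v}.
$$

Step 2 maximizes $\langle u^{f,l},W_l\rangle_g/\kappa^2$, so it maximizes $\langle u^{f,l},\xi\rangle_g/\sigma^2$ to within $2\Delta$. Moreover,

$$
\xi/\sigma^2-(\xi+W_l)/\omega^2=(\kappa^2/\omega^2)N_l.
$$

Thus the pair in (10) has $\langle u^\circ,\xi\rangle_g/\sigma^2\ge(1-\varepsilon/2)\sqrt{n_g/v}-\Delta$, which proves (8). Since $\log L=o(m)$ and $L\to\infty$, the failure probabilities sum to at most $L^{-c}$ for some $c>0$. ∎

*Change of measure.* For general $\theta$, we have $\xi=U+\sigma Z$, where the $U_i$ are independent, symmetric, and bounded by $Kb$. Let $U'$ be an independent copy of $U$. The likelihood ratio of $\xi$ against $\theta=0$ has second moment

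$$
\prod_iE\cosh(U_iU_i'/\sigma^2)\le\exp\{nK^4b^4/(2\sigma^4)\}.
$$

Steps 1 and 2 do not use the treatments, so $\mathcal E$ depends only on $\xi$ and the $W_l$. By the Cauchy–Schwarz inequality and (4),

$$
P_\theta(\mathcal E^c)\le L^{-c/3},\qquad bL^{-c/3}=o(n^{-1/2}). \tag{11}
$$

*The classification step.* Suppose that $\theta_g>0$. The negative case is the same after changing the signs of the treatments in this stratum.

Condition on $R$, all $W_l$, and the treatments at the other stages. The variables $A_{i,k(g)}$, $i\in I_g$, are then independent with means

$$
\alpha_i=\tanh(\theta_gx_i/\sigma^2).
$$

Here $x_i$ is $\xi_i$ minus the effects of the other stages, so $|x_i-\xi_i|\le Kb$. The function $t-\tanh t$ is 1-Lipschitz and bounded in absolute value by $|t|^3/3$. Consequently,

$$
\Big|\alpha_i-\frac{\theta_g\xi_i}{\sigma^2}\Big|
\le\frac{\theta_g}{\sigma^2}\Big\{Kb+|\xi_i-[\xi_i]|+\frac{b^2M^3}{3\sigma^4}\Big\},
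$$

where $b^2M^3=\sqrt b\to0$. On $\mathcal E$, inequalities (8) and (9) therefore show that $T=\sum_{i\in I_g}u_iA_{i,k(g)}$ has conditional mean at least

$$
y=(1-C\varepsilon)\,\theta_g\sqrt{n_g/v}.
$$

The constant $C$ depends only on $\sigma$ and $v'$, and we take $\varepsilon<1/C$.

Let $\pi$ be the conditional probability that $T\le0$. If $y>3$, Hoeffding's inequality gives $y\pi\le ye^{-y^2/2}<c_0$.

If $y\le3$, then (9) gives $\sum_{i\in I_g}\alpha_i^2=O(1)$. Eligibility gives

$$
\max_{i\in I_g}|u_i|\le M^2/\sqrt{n_g}\le(b\sqrt m)^{-1}\to0.
$$

The conditional variance of $T$ is thus $1-o(1)$, and the Berry–Esseen theorem gives $\pi\le\bar\Phi(y)+o(1)$.

In both cases, $y\pi\le c_0+o(1)$. Combining this with (11),

$$
|\theta_g|\,P(\widehat{\mathscr D}_g\theta_g<0)\le\frac{c_0+o(1)}{1-C\varepsilon}\sqrt{\frac v{n_g}}.
$$

Multiply by $2n_g/n$, sum over $g$, and let $\varepsilon\downarrow0$. ∎

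### A.4 | Proof of Theorem 2(b)

We first record the form of the minimax theorem that we need.

**Lemma A.4.** *Consider estimating $s\in S$ from $s+\omega Z$ under the loss $\sum_ic_i(f_i-s_i)^2$, where all $c_i>0$. Let $H$ be the supremum of the Bayes risks of finitely supported priors. Some estimator has risk at most $H$ throughout $S$.*

*Proof.* On a finite parameter set, the minimax risk equals the supremum of the Bayes risks.[25] Fix $s_0\in S$. For $s\in S$ and $\varepsilon>0$, consider the set of estimators with risk at most $H+1$ at $s_0$ and at most $H+\varepsilon$ at $s$.

These sets are convex and bounded in $L^2\{N(s_0,\omega^2I_n)\}$. They are closed, by passage to an almost everywhere convergent subsequence and Fatou's lemma. They are therefore weakly compact. The finite case gives the finite intersection property, so they have a common element. ∎

**Lemma A.5.** *For $\delta\in(0,1)$, there is a library of size at most $1+(3/\delta)^d$ with the following property. For each $s\in S$, some prior $\mu$ satisfies*

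$$
r_g(s)\le\rho_g(\mu,\omega)+3\omega^2\delta\quad\text{for all }g.
$$

*Proof.* For $w$ in the probability simplex of $\mathbb R^d$, let $H(w)=\sup_\mu\sum_gw_g\rho_g(\mu,\omega)$. Take an $\ell_1$ $\delta$-net of the simplex with positive coordinates and at most $(3/\delta)^d$ points. For each net point $w$, include in $\mathscr F$ the estimator of Lemma A.4 for the loss $\sum_gw_g|f-s|_g^2/n_g$. Also include the identity map, so that $r_g(s)\le\omega^2$.

Fix $s\in S$. On the net, $\sum_gw_gr_g(s)\le H(w)$. Both sides are $\omega^2$-Lipschitz in $w$. Hence, on the whole simplex,

$$
\sum_gw_gr_g(s)\le H(w)+2\omega^2\delta. \tag{12}
$$

Each $\rho_g$ is concave in $\mu$, so the set

$$
\mathcal K=\{x\in\mathbb R^d:\text{for some }\mu,\ x_g\le\rho_g(\mu,\omega)\text{ for all }g\}
$$

is convex and downward closed. Suppose that the vector $(r_g(s)-3\omega^2\delta)_g$ lies outside $\mathcal K$. A separating hyperplane then has a nonzero, nonnegative normal $w$, which we scale to lie in the simplex. This gives $\sum_gw_gr_g(s)-3\omega^2\delta\ge H(w)$, contradicting (12). ∎

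Since $d=o(m)$, we can let $\delta\to0$ slowly enough that $\log|\mathscr F|=o(m)$. By (C2) and Lemma A.1, $\omega^2-\rho_g(\mu,\omega)\ge\omega^4/\bar v$. Lemma A.5 therefore provides, for each $s\in S$, a single prior $\mu$ with

$$
v_g^{\mathscr F}(s)\le(1+o(1))\,v_g(\mu,\omega)\quad\text{for all }g,
$$

uniformly in $s$. Part (a), with $v'=2\bar v$, completes the proof. ∎

### A.5 | Proof of Theorem 3

Translate $S$ so that it is star-shaped about zero. Let $0<t<1$, and let $\mu_t$ be the law of $ts$ for $s\sim\mu$. Then $\mu_t$ is a prior on $S$, and $v_g(\mu_t,t\omega)=t^2v_g(\mu,\omega)$. Hence

$$
\Psi_n(t\omega)\ge t\,\Psi_n(\omega).
$$

For $0<\omega_1<\sigma<\omega_2\le\bar\sigma$, Theorems 1 and 2 now give

$$
\frac{\omega_1}\sigma\le\liminf_n\frac{\mathscr R_n}{\Psi_n(\sigma)}\le\limsup_n\frac{\mathscr R_n}{\Psi_n(\sigma)}\le\frac{\omega_2}\sigma.
$$

Let $\omega_1,\omega_2\to\sigma$. The upper bound holds for perturbed AOL at each fixed $\omega_2$, so a diagonal choice gives an asymptotically minimax sequence with $\kappa\to0$.

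Lemma A.4 gives

$$
\rho_n^*=\sup_\mu\frac1{Kn}\sum_gn_g\rho_g(\mu,\sigma). \tag{13}
$$

This proves (a).

For (b), the case of a singleton $S$ shows that the minimax regret with known $s$ is asymptotic to $\Psi_n^0=2c_0\sigma n^{-1}\sum_g\sqrt{n_g}$. At noise level $\sigma$, we have $v_g-\sigma^2=\rho_gv_g/\sigma^2$ and $\sigma^2\le v_g\le\bar v$. Thus $\sqrt{v_g}-\sigma$ lies between two positive constant multiples of $\rho_g$. For strata of comparable size, (13) then shows that $\Psi_n(\sigma)/\Psi_n^0-1$ lies between two positive constant multiples of $\rho_n^*$. ∎

### A.6 | Proofs of the propositions

*Proof of Proposition 1.* The risk of least squares gives $\rho_g(\mu,\omega)\le\omega^2h_g$, which verifies (C2). Least squares is minimax for a Gaussian mean in a subspace. By (13), some sequence of priors therefore approaches all the bounds $\rho_g\le\sigma^2h_g$ simultaneously. Theorem 3 gives the stated formula.

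Let $Q$ be the identity minus the hat matrix. Let $a$ contain the stage-$k(g)$ treatments on $I_g$ and zeros elsewhere, and let $U^\circ=U-\theta_ga$. The statistic in (2) is

$$
T=\theta_g\,a^{\mathsf T}Qa+a^{\mathsf T}QU^\circ+\sigma a^{\mathsf T}QZ.
$$

The form $a^{\mathsf T}Qa$ has mean $N=n_g(1-h_g)$ and variance at most $2n_g$. The vector $U^\circ$ is independent of $a$ and has independent centered entries bounded by $Kb$. Hence $E(a^{\mathsf T}QU^\circ)^2\le K^2b^2n_g$. Given $a$, the last term of $T$ is $N(0,\sigma^2a^{\mathsf T}Qa)$.

It follows that $(T-\theta_gN)/(\sigma\sqrt N)$ has bounded second moment and tends to $N(0,1)$, uniformly in the parameters. Using the normal limit for bounded $|\theta_g|\sqrt N$ and Chebyshev's inequality for large values, we obtain

$$
|\theta_g|\,P(\widehat{\mathscr D}_g\theta_g<0)\le(c_0+o(1))\,\sigma/\sqrt N,
$$

with asymptotic equality at $|\theta_g|=t_0\sigma/\sqrt N$. Multiplying by $2n_g/n$ and summing proves attainment. ∎

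*Proof of Proposition 2.* The class is star-shaped and satisfies (C2). Soft thresholding at $\lambda\sigma$ has risk at most $\sigma^2(1+\lambda^2)$ at every mean.[26] Its risk at zero is $\sigma^2E(|Z_1|-\lambda)_+^2\le\sigma^2e^{-\lambda^2/2}$. Taking $\lambda^2=2\log(1/\gamma)$ gives $\rho_n^*\le2\gamma\sigma^2\log(e/\gamma)$. Theorem 3(a) proves the first claim.

For the second claim, fix $\gamma'<\gamma$ and put $v=\sigma^2+\gamma'B^2$. Draw the $s_i$ independently, equal to each of $\pm B$ with probability $\gamma'/2$ and to zero otherwise. Then $P(s\in S)\to1$. Set $\theta=t_0\sqrt{v/n}$.

On each fold, the bounded fitted values are independent of the centered pairs $(R_i,\xi_i)$ in that fold. Thus $\langle\hat s,R\rangle$ and $\langle\hat s,\xi\rangle$ are $O_P(\sqrt n)$. Consequently,

$$
\langle e,\xi\rangle/n=\sigma^2+o_P(1),\qquad
|e|^2/n\ge v-o_P(1),\qquad
\max_i|e_i|=O_P(\sqrt{\log n}).
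$$

Given $(s,R)$, the treatments are independent with means $\tanh(\theta\xi_i/\sigma^2)$, and $\max_i|\xi_i|=O_P(\sqrt{\log n})$. By the Berry–Esseen theorem, the conditional error probability is

$$
\bar\Phi\Big(\frac{\theta\langle e,\xi\rangle}{\sigma^2|e|}\Big)+o_P(1)\ge\bar\Phi(t_0)-o_P(1).
$$

Some $s\in S$ therefore has regret at least $(1-o(1))\,2c_0\sqrt{v/n}$. Let $\gamma'\uparrow\gamma$. ∎
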